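\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Irreversible Exits from the Lazy Training Regime:\\
An Error Floor for Stochastic Gradient Langevin Dynamics\\ on Arbitrarily Wide Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
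Stochastic gradient Langevin dynamics (SGLD), the diffusion model of stochastic gradient descent, converges exponentially as long as the weights of a wide network stay near their initialization. Oberweis and Cayci account for the remaining trajectories by an additive term in their bound on the expected loss. We show that such a term is unavoidable for the shallow $\tanh$ network of their paper, and we determine its order. Consider a sufficiently large Gaussian training set in dimension $d\ge4$, with arbitrary nonzero labels. Given that SGLD leaves the lazy regime, it never recovers with a probability that is bounded below uniformly in the width $m$ and the output scale $\alpha$. On this event $98\%$ of the neurons saturate and the loss stays of order $\alpha^2m$. The long-time expected loss is therefore of exact order $\alpha^2m$ times the exit probability. At step size $\eta$, training fails with probability $(\alpha^2m)^{-\Theta(1/\eta)}$. The proof shows that a noise whose rank is below the sample size can steer arbitrarily many neurons into a trap at a cost that does not grow with their number.
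\end{abstract}

\section{Introduction}
Convergence proofs for stochastic training in the lazy regime stop at the first time $\tau$ at which the weights leave a ball around their initialization. For SGLD, \citet{OC} obtain exponential decay of the loss before $\tau$ and the bound $\bP(\tau<\infty)=O(1/\alpha)$. Their Theorem~3 bounds the expected loss by an exponentially decaying term plus a floor $O(\alpha^{-1/q})$, for any $q>1$.

A lower bound on the exit probability would not show that this floor is real. The network is still overparameterized after the exit, and it might fit the data from its new position. For orthonormal inputs it does so almost surely (Section~\ref{sec:example}). The question is whether a wide network always recovers, or at least recovers with a probability that tends to one with its width. We answer both parts in the negative for the architecture, the input distribution and the initialization used in the experiments of \citet{OC}, taking the frozen output weights to be signs. Our contributions are as follows.
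\begin{itemize}
\item \textbf{Permanent failure at arbitrarily large width.} With probability at least $(|y|/(\alpha\sqrt m))^{Q/\eta}$, SGLD enters a saturated configuration with large loss and stays there forever (Theorem~\ref{thm:lower}). Here $y$ is the label vector and $Q$ depends only on the inputs. The order $1/\eta$ of the exponent is optimal.
\item \textbf{A constant fraction of all exits is irreversible.} The probabilities of exit and of non-convergence agree up to a factor independent of $m$ and $\alpha$ (Theorem~\ref{thm:equiv}). No analysis of the dynamics after $\tau$ can improve the failure bound by more than a constant.
\item \textbf{The order of the error floor.} As $t\to\infty$, the expected loss lies between two constant multiples of $\alpha^2m\,\bP(\tau<\infty)$ (Corollary~\ref{cor:floor}). At fixed step size and $\alpha=1$, a failure probability $\varepsilon$ requires a width polynomial in $1/\varepsilon$ (Corollary~\ref{cor:width}).
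\end{itemize}

\subsection{Related Work}
\textbf{Stochastic training in the kernel regime.} Gradient flow from a typical initialization reaches zero loss once the width or the scale passes a threshold \citep{Du,COB}. Local guarantees for stochastic gradient descent (SGD) allow a failure probability \citep{OS,Liu}, and so do those for its diffusion model \citep{LN,OC}. These works bound that probability from above. \citet{Woj} proves almost sure global convergence, under conditions on the objective, for noise that scales with the loss and spreads in all directions. \citet{LN} conjecture that in many cases the diffusion converges almost surely from any initialization. Theorem~\ref{thm:lower} excludes a basic overparameterized model from those cases.

\textbf{Rare escapes and bad minima.} Power laws for the escape from a stable point under multiplicative noise are classical \citep{BS} and appear in the study of SGD \citep{Mori}. The closest result is that of \citet{GH}. They show that loss spikes of large-step SGD on univariate networks are polynomially likely in the width, and that spikes are the dominant way out of the lazy regime. Their spikes lower the curvature, and they do not prove non-convergence. Suboptimal local minima exist for sigmoidal and for wide networks \citep{SS,DLS}, but their existence does not say that training from a Gaussian initialization can reach them. We know of no earlier lower bound on the probability that SGLD, started in the lazy regime of a wide network, never converges. Appendix~\ref{app:compare} continues the comparison.

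\textbf{Origin of the tools.} We turn controls into probabilities as in the support theorem of \citet{SV}. The idea of compressing a measure into clusters and then moving the clusters comes from the control of neural ODEs \citep{RZ}. Our trap uses the drift towards a maximum-margin direction studied by \citet{Soudry}. We also use the usual duality proof of universal approximation \citep[see][]{Pinkus} and Garsia's lemma \citep[Chapter~VI]{DM}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $B(u,\epsilon)$ for an open ball and $\one$ for the all-ones vector. The measure $\nu$ is the standard Gaussian on $\R^d$, and $\cW_p$ is the $p$-Wasserstein distance. The activation is $\sigma=\tanh$, so that $e^{-2|t|}\le\sigma'(t)\le4e^{-2|t|}$. For $U=(u_1,\dots,u_m)$ we set $\|U\|^2=\frac1m\sum_j|u_j|^2$. Positive constants $c,C$ may change between lines and may depend on the inputs. They never depend on the width, the scale, the labels or the initial weights.

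\section{Problem Setup and Stochastic Gradient Langevin Dynamics}
\subsection{Problem Setting}
The inputs are $x_1,\dots,x_n\in\R^d$ and the labels are $y\in\R^n$. We train the hidden weights $\omega=(w_1,\dots,w_m)$ of the centered network
\[
h(\omega)(x)=\frac1{\sqrt m}\sum_{j=1}^mc_j\big[\sigma(w_j\cdot x)-\sigma(w_j^0\cdot x)\big],\qquad c_j\in\{-1,1\},
\]
starting from $\omega_0=(w^0_j)_j$. Under a symmetric initialization the subtracted terms cancel. The risk at output scale $\alpha>0$ is $R(\omega)=\frac1{2n}\sum_i(\alpha h(\omega)(x_i)-y_i)^2$. We put $\gamma=\alpha\sqrt m$.

\subsection{Lazy Training as a Particle System with Common Noise}
Let $G_i(\omega)=(\alpha h(\omega)(x_i)-y_i)\nabla_\omega h(\omega)(x_i)$. Let $\bar G$ and $\Sigma$ be the mean and the covariance of $G_i$ for a uniformly random index $i$. SGLD with step size $\eta$ is
\begin{equation}\label{eq:sgld}
d\omega_t=-\frac1\alpha\bar G(\omega_t)\,dt+\frac{\sqrt\eta}{\alpha}\,\Sigma(\omega_t)^{1/2}\,dW_t .
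\end{equation}
This is the model of \citet{LTE}. It is equation~(1) of \citet{OC}, with the covariance specified in their Remark~1. We assume $0<\eta\le1$ throughout.

Set $u_j=c_jw_j$, and let $\mu_t$ be the empirical measure of $U_t=(u_j(t))_j$. Define
\[
g_i(u)=\sigma'(u\cdot x_i)x_i,\qquad F_i(\mu)=\int\sigma(u\cdot x_i)\,d\mu,\qquad K_{ik}(\mu)=\int g_i\cdot g_k\,d\mu .
\]
The matrix $K(\mu_t)$ is the neural tangent kernel. With $b=F(\mu_0)+y/\gamma$, the normalized residual $r(t)=F(\mu_t)-b$ satisfies
\[
r(0)=-y/\gamma,\qquad R(\omega_t)=\frac{\gamma^2}{2n}|r(t)|^2 .
\]

\begin{lemma}[Particle form]\label{lem:particle}
Let $\Pi=I-\one\one^T/n$, and let $B_t$ be a Brownian motion in $\R^n$. Then $U_t$ has the law of the solution of
\begin{equation}\label{eq:particle}
du_j=\sum_{i=1}^n r_i\,g_i(u_j)\,dZ_i,\qquad dZ=-\frac1n\one\,dt+\sqrt{\eta/n}\;\Pi\,dB_t .
\end{equation}
\end{lemma}
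\begin{proof}
The $j$-th block of $G_i/\alpha$ is $c_jr_ig_i(u_j)$. If $G$ is the matrix with columns $G_i$, then $\Sigma=G\Pi G^T/n$. Hence the two equations have the same generator. The coefficients of \eqref{eq:particle} are bounded and Lipschitz, so the martingale problem is well posed.
\end{proof}

We now treat $b$ as a free parameter. A \emph{state} is a pair $(\mu,b)$, where $\mu$ is a probability measure with finite second moment and $|b|\le1/20$. Its residual is $r=F(\mu)-b$, and $|r_i|\le2$. Whenever we start \eqref{eq:particle} from a state, $\mu$ is an empirical measure with any number $m$ of atoms. Put $K_*=K(\nu)$ and
\[
\cN(\rho)=\{(\mu,b):\cW_2(\mu,\nu)\le\rho,\ |b|\le\rho\}.
\]
The maps $F$ and $K$ are Lipschitz in $\cW_1$, and $F(\nu)=0$. Therefore
\begin{equation}\label{eq:near}
|r|+\|K(\mu)-K_*\|_{\rm op}\le C\rho\quad\text{on }\cN(\rho).
\end{equation}
Neuron $j$ \emph{saturates} if $\min_i|u_j(t)\cdot x_i|\to\infty$. We study the event
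\[
\cT=\Big\{\text{at least $0.98\,m$ neurons saturate, and }\liminf_{t\to\infty}|r(t)|\ge1/10\Big\}.
\]
It is invariant under time shifts. On $\cT$ we have $\liminf_tR(\omega_t)\ge\alpha^2m/(200n)$, whereas the initial risk is $|y|^2/(2n)$.

\section{Non-Convergence of Stochastic Gradient Langevin Dynamics}
Let $d\ge4$. Let $s_0,\dots,s_d$ be the vertices of a regular simplex, with $|s_l|=1$ and $s_l\cdot s_k=-1/d$. For $k\ne l$ put
\[
v_{lk}=s_k+\frac{s_l}d,\qquad \xi_{lk}=v_{lk}+\frac{s_l}{4d}.
\]
These vectors have norm less than one. For fixed $l$, the $d$ vectors $v_{lk}$ span $s_l^\perp$ and sum to zero, and the $\xi_{lk}$ form a basis of $\R^d$. Below, $\beta\le1/(8d)$ is a sufficiently small positive constant that depends only on $d$.

\begin{assumption}\label{ass:data}
The inputs have the following properties.
\begin{enumerate}
\item[(a)] For $i\ne k$, we have $x_i\cdot x_k\ne0$ and $x_i\neq\pm x_k$.
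\item[(b)] Every point of $B(0,2)$ is within distance $\beta$ of an input.
\item[(c)] For each $l$ there are a unit vector $z_l$ with $|z_l-s_l|\le\beta$, a number $\kappa_l>0$ and a set $S_l$ of $d$ indices such that
\[
z_l\cdot x_i=\kappa_l\quad(i\in S_l),\qquad |z_l\cdot x_i|>\kappa_l\quad(i\notin S_l).
\]
For each $k\ne l$, one of the inputs indexed by $S_l$ is within distance $\beta$ of $v_{lk}$.
\end{enumerate}
\end{assumption}
Using (b), we number the inputs so that $|x_1+s_0|\le\beta$ and $|x_2|\le\beta$.

\begin{assumption}\label{ass:lazy}
We have $\cW_2(\mu_0,\nu)\le\delta$ and $0<|y|\le\delta\gamma$, where $\delta>0$ is a sufficiently small constant that depends only on the inputs.
\end{assumption}
Suppose the $w_j^0$ are independent standard Gaussian vectors, independent of the signs. Then the first condition holds with probability tending to one as $m\to\infty$. The second holds for large $\alpha$, and also for $\alpha=1$ and large $m$. Assumption~\ref{ass:data} is typical as well.

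\begin{lemma}[Gaussian inputs]\label{lem:data}
For fixed $d\ge4$, independent inputs $x_i\sim\nu$ satisfy Assumption~\ref{ass:data} with probability tending to one as $n\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:data}.
\end{proof}

We record three consequences of the geometry. The $v_{lk}$ span $s_l^\perp$ and sum to zero, so for small $\beta$ compactness gives
\begin{equation}\label{eq:span}
\min_{i\in S_l}\upsilon\cdot x_i\le-c|\upsilon|\qquad\text{for all }\upsilon\perp z_l .
\end{equation}
If $x$ is within distance $\beta$ of $v_{lk}$ or of $\xi_{lk}$, then direct computation gives
\begin{equation}\label{eq:signs}
|z_l\cdot x|\le\frac1{2d},\qquad z_k\cdot x\ge\frac3{4d},\qquad z_{l'}\cdot x\le-\frac3{4d}\quad(l'\ne l,k).
\end{equation}
Finally, every state satisfies
\begin{align}
\mu\{u\cdot x_i\le-3\}\ge0.98\,\tfrac{d-1}{d+1}\quad&\Longrightarrow\quad r_i\le1-0.588(1+\tanh3)+0.05<-0.12,\label{eq:vote}\\
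\mu\{u\cdot x_i\ge2\}\ge0.99\,\tfrac{d}{d+1}\quad&\Longrightarrow\quad r_i\ge0.792(1+\tanh2)-1-0.05>0.5.\label{eq:vote2}
\end{align}
These two bounds use $d\ge4$.

The trap consists of $d+1$ equal groups of neurons, placed far out in the directions $z_l$. Group $l$ feels almost only the inputs in $S_l$, because it is more saturated on all others. It has positive output on these inputs, but on each of them $d-1$ other groups have output close to $-1$. The residual there is negative, and the gradient pushes group $l$ further out.

\begin{lemma}[The trap]\label{lem:trap}
Under Assumption~\ref{ass:data}, the following holds for all $L$ above a threshold that depends only on the inputs. If \eqref{eq:particle} starts from a state with
\begin{equation}\label{eq:target}
\mu\big(B(Lz_l,2)\big)>\frac{0.99}{d+1}\qquad(l=0,\dots,d),
\end{equation}
then $\bP(\cT)\ge1/2$.
\end{lemma}
\begin{proof}
Group $l$ consists of the neurons that start in $B(Lz_l,2)$. For such a neuron let $M$ be the martingale part of $u$, with $M_0=0$, and write
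\[
u-M=\zeta z_l+\upsilon,\qquad\upsilon\perp z_l .
\]
The processes $\zeta$ and $\upsilon$ are $C^1$. Call the neuron \emph{lost} from the first time at which $|M|=1/2$. Let $T$ be the first time at which more than $0.01m/(d+1)$ neurons are lost. For a constant $D>2$ chosen below, let $T'$ be the first time at which a neuron that is not lost has $\zeta=L-2$ or $|\upsilon|=D$.

Let $L$ be large in terms of $D$. By \eqref{eq:signs} and \eqref{eq:vote}, we have $-2\le r_i\le-0.12$ for all $i\in\bigcup_lS_l$ up to time $T\wedge T'$. Up to that time, a neuron of group $l$ that is not lost satisfies
\[
\frac d{dt}(u-M)=-\frac1n\sum_ir_i\sigma'(u\cdot x_i)x_i
=e^{-2\kappa_l\zeta}\Big(\sum_{i\in S_l}a_i(t)\,e^{-2\upsilon\cdot x_i}x_i+o(1)\Big).
\]
Here $c\le a_i(t)\le C$ with constants independent of $D$ and $L$. The term $o(1)$ collects the indices outside $S_l$. By Assumption~\ref{ass:data}(c), it tends to zero uniformly as $L\to\infty$ with $D$ fixed.

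Take the inner product with $\upsilon$. Each number $(\upsilon\cdot x_i)e^{-2\upsilon\cdot x_i}$ is at most $1$, and by \eqref{eq:span} one of them is at most $-c|\upsilon|$. We can therefore choose $D$, and then $L$, so that $\frac d{dt}|\upsilon|^2<0$ whenever $|\upsilon|=D$. The inner product with $z_l$ gives, again by \eqref{eq:span},
\begin{equation}\label{eq:out}
\dot\zeta\ge c\,e^{-2\kappa_l\zeta}.
\end{equation}
Together these exclude $T'<T$.

Until time $T$ or the loss of the neuron, its quadratic variation is at most
\[
C\int e^{-4\kappa_l\zeta}\,dt\le C\int_{L-2}^\infty e^{-2\kappa_l\zeta}\,d\zeta\le Ce^{-2\kappa_lL},
\]
where we used \eqref{eq:out}. By Doob's inequality, the neuron is lost at a finite time $t\le T$ with probability at most $Ce^{-2\kappa_lL}$. Markov's inequality for the number of lost neurons gives $\bP(T<\infty)\le1/2$ for large $L$, whatever the value of $m$. On $\{T=\infty\}$ we have $|r|\ge0.12$ at all times, and at least $0.98m$ neurons are never lost. For these, $\upsilon$ is bounded and $\zeta\to\infty$ by \eqref{eq:out}, so they saturate.
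\end{proof}

It remains to reach the trap. A \emph{control} is a bounded measurable deterministic function $\vartheta:[0,T]\to\R^n$ with $\sum_i\vartheta_i=0$. It moves a state along the flow
\begin{equation}\label{eq:ode}
\dot u=\sum_i\vartheta_i(t)\,r_i(t)\,g_i(u),\qquad r(t)=F(\mu_t)-b,
\end{equation}
where $\mu_t$ is the image of $\mu$ under the flow. If $u$ is viewed as a random variable with law $\mu_t$, the right-hand side is bounded and Lipschitz in $(u,b)$, both in $L^1$ and in $L^2$. Thus \eqref{eq:ode} is well posed, and for a fixed control $\mu_T$ is $\cW_1$-continuous in the initial state.

\begin{lemma}[Following a control]\label{lem:track}
Fix a control $\vartheta$ and $\varepsilon>0$. There are $t_0,C>0$, independent of $m$, $\eta$ and the initial state, such that
\[
\bP\big(\|U_{t_0}-\bar U_T\|\le\varepsilon|r(0)|\big)\ge e^{-C/\eta}.
\]
Here $U$ solves \eqref{eq:particle}, and $\bar U$ solves \eqref{eq:ode} from the same initial point.
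\end{lemma}
\begin{proof}
Let $t_0=\epsilon T$ with $0<\epsilon\le1$. Since $\Pi\vartheta=\vartheta$, Girsanov's theorem provides a measure $\bQ$ under which $Z$ has the additional drift $\epsilon^{-1}\vartheta(t/\epsilon)$ on $[0,t_0]$. It satisfies
\[
\bE\Big[\Big(\frac{d\bQ}{d\bP}\Big)^2\Big]=\exp\Big(\frac n{\eta\epsilon}\int_0^T|\vartheta|^2dt\Big).
\]
Under $\bQ$, the process $U_{\epsilon t}$ solves \eqref{eq:ode} with an additional drift of norm at most $C\epsilon|r|$ and a martingale term whose quadratic variation has rate at most $C\epsilon|r|^2$. Since $|r|\le|r(0)|+C\|U-U_0\|$, Gr\"onwall's inequality gives $\bE_\bQ|r(\epsilon t)|^2\le C|r(0)|^2$ for $t\le T$. A second application gives $\bE_\bQ\|U_{t_0}-\bar U_T\|^2\le C\epsilon|r(0)|^2$. The constants do not depend on $m$, because all Lipschitz bounds hold in the normalized norm. Choose $\epsilon$ so that the event $E$ in the statement has $\bQ(E)\ge1/2$. Then $\bP(E)\ge\bQ(E)^2/\bE[(d\bQ/d\bP)^2]$ by Cauchy--Schwarz.
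\end{proof}

The noise vanishes with the residual, so a small residual must first be amplified.

\begin{lemma}[Doubling the residual]\label{lem:double}
Under Assumption~\ref{ass:data}, $K_*$ is positive definite. Moreover, there are $\rho_1,C_1>0$, depending only on the inputs, with the following property. From every state in $\cN(\rho_1)$ with $r(0)\ne0$ there is a deterministic time $t$ at which, with probability at least $e^{-C_1/\eta}$,
\[
|r_1(t)|>\max\{2|r(0)|,|r_2(t)|\}\qquad\text{and}\qquad\|U_t-U_0\|\le C_1|r(0)| .
\]
\end{lemma}
\begin{proof}
If $a^TK_*a=0$, then $\sum_ia_ig_i\equiv0$, and hence $\sum_ia_i\sigma(u\cdot x_i)\equiv0$. Restrict this identity to a line through the origin on which the slopes $|u\cdot x_i|$ are distinct and nonzero. If $a\ne0$, the complex pole nearest to the origin cannot cancel. Thus $K_*\succ0$. Its entries $k_{ij}$ are nonzero by Assumption~\ref{ass:data}(a), since $\sigma'>0$.

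Along \eqref{eq:ode} we have $\dot r=K(\mu_t)\diag(\vartheta)r$. We first replace $K(\mu_t)$ by $K_*$. Let $A_{ij}$ be the matrix $K_*\diag(\vartheta)$ for $\vartheta_i=1$, $\vartheta_j=-1$ and all other components zero. It is self-adjoint for $\langle a,a'\rangle=a^TK_*^{-1}a'$, and its range is spanned by the columns $k_i,k_j$ of $K_*$.

These matrices have no common invariant subspace other than $0$ and $\R^n$. Indeed, the orthogonal projection onto such a subspace commutes with each $A_{ij}$ and so preserves its range. Intersecting two ranges shows that it preserves each line $\R k_i$. It therefore fixes or annihilates each $k_i$. As $\langle k_i,k_j\rangle=k_{ij}\ne0$, it does the same to all of them.

By Sylvester's law of inertia, $A_{12}$ has one positive eigenvalue $\lambda$, one negative eigenvalue, and otherwise zeros. Its trace gives $\lambda>k_{11}-k_{22}$. An eigenvector $f$ for $\lambda$ satisfies $(\lambda+k_{22})f_2=k_{12}f_1$. Since $k_{12}=O(\beta)$ and $k_{11}$ is bounded below, it follows that $f_1\ne0$ and $|f_2|<|f_1|$.

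The vectors reachable from a unit vector under the flows of $\pm A_{ij}$ span an invariant subspace, hence all of $\R^n$. One of them is not orthogonal to $f$. Following $A_{12}$ from there for long enough leads into the open set $O=\{a:|a_1|>\max\{2,|a_2|\}\}$. By compactness of the sphere, finitely many controls suffice, and the endpoints have distance at least some $\varepsilon>0$ from the complement of $O$.

For these controls, \eqref{eq:ode} moves $U$ by at most $C|r(0)|$. So $\|K(\mu_t)-K_*\|_{\rm op}\le C\rho_1$ by \eqref{eq:near}. The final residual then differs from that of the linear system by at most $C\rho_1|r(0)|$. Choose $\rho_1$ with $C\rho_1<\varepsilon/2$ and apply Lemma~\ref{lem:track}.
\end{proof}

The next lemma is the reason why our constants do not depend on the width. It moves whole sets of neurons with the $n-1$ available controls.

\begin{lemma}[Steering]\label{lem:steer}
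There are disjoint closed boxes $A_0,\dots,A_d$, depending only on $d$, with $\nu(A_l)>0.99/(d+1)$ and the following property. Let Assumption~\ref{ass:data} hold, and let $(\mu,b)$ be a state with
\[
\mu(A_l)>\frac{0.99}{d+1}\quad(l=0,\dots,d),\qquad r_1>0,\qquad r_1\ge|r_2| .
\]
Then for every $L\ge L_0(d)$ some control carries each $A_l$ into $B(Lz_l,2)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:steer}.
\end{proof}

\begin{theorem}[Permanent failure]\label{thm:lower}
Under Assumption~\ref{ass:data} there are $\rho_0,Q>0$, depending only on the inputs, such that
\begin{equation}\label{eq:lower}
\bP(\cT)\ge|r(0)|^{Q/\eta}
\end{equation}
for every width, every $\eta\le1$ and every initial state in $\cN(\rho_0)$. In particular, if Assumption~\ref{ass:lazy} also holds, then SGLD satisfies
\[
\bP(\cT)\ge\Big(\frac{|y|}{\alpha\sqrt m}\Big)^{Q/\eta}.
\]
\end{theorem}
\begin{proof}
We amplify the residual to a fixed size, steer into the trap, and stay there.

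Decrease $\rho_1$ so that $\rho_1\le1/20$ and $\mu(A_l)>0.99/(d+1)$ on $\cN(\rho_1)$. Choose $\theta\le1/2$ with $4C_1\theta\le\rho_1$. By \eqref{eq:near}, there is $\rho_0\le\rho_1/2$ such that $|r|\le\theta$ on $\cN(\rho_0)$.

Let $r(0)\ne0$. Apply Lemma~\ref{lem:double} repeatedly, until a round ends with $|r|>\theta$. Each successful round at least doubles $|r|$. Hence there are at most $\log_2(1/|r(0)|)$ rounds, and the total displacement is at most $2C_1\theta\le\rho_1/2$. In particular, all rounds start and end in $\cN(\rho_1)$. By the Markov property, they all succeed with probability at least $|r(0)|^{C/\eta}$. A successful round multiplies $|r|$ by at most a constant, so at the end $|r_1|\ge\max\{\theta',|r_2|\}$ for a constant $\theta'>0$.

The reflection $(U,b)\mapsto(-U,-b)$ preserves \eqref{eq:particle}, $\nu$ and $\cT$, and it changes the sign of $r$. We may therefore assume that the state now lies in
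\[
\mathcal S=\big\{(\mu,b)\in\cN(\rho_1):\ r_1\ge\max\{\theta',|r_2|\}\big\}.
\]
A closed $\cW_2$-ball is compact for $\cW_1$, so $\mathcal S$ is compact when measures carry that metric. Fix $L\ge L_0$ as in Lemma~\ref{lem:trap}. Condition \eqref{eq:target} defines a $\cW_1$-open set of measures, and by Lemma~\ref{lem:steer} each state in $\mathcal S$ can be steered into it. By continuity and compactness, finitely many controls suffice, and the endpoints keep a fixed positive distance from the complement. Lemma~\ref{lem:track} shows that the diffusion reaches \eqref{eq:target} with probability at least $e^{-C/\eta}$.

Lemma~\ref{lem:trap} and the Markov property now give $\bP(\cT)\ge\frac12e^{-C/\eta}|r(0)|^{C/\eta}$. This implies \eqref{eq:lower}, because $|r(0)|\le1/2$ and $\eta\le1$. Under Assumption~\ref{ass:lazy} we have $|b|\le C\delta$, so the initial state lies in $\cN(\rho_0)$ for small $\delta$.
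\end{proof}

We next compare $\cT$ with the exit from the lazy regime. For $\rho>0$ let
\[
\tau_\rho=\inf\{t:|\omega_t-\omega_0|\ge\rho\sqrt m\}=\inf\{t:\|U_t-U_0\|\ge\rho\}.
\]
Since $\mathrm{Lip}(Dh)\le C/\sqrt m$, the radius used by \citet{OC} is at least $\rho\sqrt m$ for some fixed $\rho$. Their exit event thus lies between $\cT$ and $\{\tau_\rho<\infty\}$, and the next two results apply to it as well.

\begin{theorem}[A constant fraction of exits is irreversible]\label{thm:equiv}
Let Assumptions~\ref{ass:data} and~\ref{ass:lazy} hold, let $\eta\max_i|x_i|^2\le1$, and let $\rho>0$. There is a constant $C$, depending only on the inputs, $\eta$ and $\rho$, such that
\[
\bP(\cT)\le\bP(\tau_\rho<\infty)\le C\,\bP(\cT),\qquad
\bP(\cT)\le\bP\big(R(\omega_t)\not\to0\big)\le C\,\bP(\cT).
\]
Moreover, $\bP(\cT)\le C(|y|/\gamma)^{1+Q'/\eta}$, where $Q'>0$ depends only on the inputs.
\end{theorem}
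\begin{proof}
Both lower bounds are inclusions of events. For the upper bounds, we compare the exit probability and $\bP(\cT)$ with the same moment of the largest residual.

Let $V=r^TK_*^{-1}r$. It\^o's formula gives $dr=K\diag(r)\,dZ+O(|r|^2)\,dt$. The drift of $V$ is therefore
\[
-\frac2nr^TK_*^{-1}Kr+\frac\eta n\big\|K_*^{-1/2}K\diag(r)\Pi\big\|_F^2+O(|r|^3).
\]
For $K=K_*$, the first two terms sum to at most $\frac1n\sum_i(\eta|x_i|^2-2)r_i^2\le-|r|^2/n$. By \eqref{eq:near}, we may decrease $\rho_0$ so that on $\cN(\rho_0)$
\begin{equation}\label{eq:lyap}
\text{drift of }V\le-2aV,\qquad d\langle V\rangle\le C\eta V^2dt,
\end{equation}
where $a,C>0$ depend only on the inputs. Take $\delta$ so small that the initial state lies in $\cN(\rho_0/2)$. Let $\rho'=\min\{\rho,\rho_0/2\}$ and $\tau=\tau_{\rho'}\le\tau_\rho$. The state stays in $\cN(\rho_0)$ up to time $\tau$. Thus $e^{2a(t\wedge\tau)}V_{t\wedge\tau}$ is a nonnegative supermartingale, and $R(\omega_t)\to0$ almost surely on $\{\tau=\infty\}$. It suffices to bound $\bP(\tau<\infty)$.

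Put $r^*=\sup_{t\le\tau}|r(t)|\le1/2$ and $D_t=\int_0^{t\wedge\tau}|r(s)|\,ds$. For every finite stopping time $S$, the supermartingale property and Jensen's inequality give
\[
\bE[D_\infty-D_S\mid\cF_S]\le C|r(S\wedge\tau)|\int_0^\infty e^{-as}ds\le\bE[Cr^*\mid\cF_S].
\]
Garsia's lemma states the following. If $D$ is continuous, adapted and increasing with $D_0=0$, and $\bE[D_\infty-D_S\mid\cF_S]\le\bE[Y\mid\cF_S]$ for all such $S$, then $\|D_\infty\|_{L^p}\le p\|Y\|_{L^p}$ for $p\ge1$. Hence $\bE D_\infty^p\le C_p\bE(r^*)^p$.

Up to time $\tau$, the drift of $U$ has total length at most $CD_\infty$. Its martingale part has quadratic variation at most $C\int_0^\tau|r|^2dt\le Cr^*D_\infty$. The Burkholder--Davis--Gundy inequality, whose constants do not depend on the dimension, yields
\begin{equation}\label{eq:exitmoment}
(\rho')^p\,\bP(\tau<\infty)\le\bE\sup_{t\le\tau}\|U_t-U_0\|^p\le C_p\,\bE(r^*)^p\qquad(p\ge1).
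\end{equation}
Let $q=Q/\eta$ and $x>0$. Apply the strong Markov property and \eqref{eq:lower} at the first time $t\le\tau$ at which $|r(t)|\ge x$. This gives $x^q\,\bP(r^*>x)\le\bP(\cT)$. Consequently
\[
\bE(r^*)^{q+1}=(q+1)\int_0^{1/2}x^q\,\bP(r^*>x)\,dx\le(q+1)\,\bP(\cT).
\]
With $p=q+1$ in \eqref{eq:exitmoment} we obtain $\bP(\tau<\infty)\le C\,\bP(\cT)$.

Finally, \eqref{eq:lyap} shows that $V^p_{t\wedge\tau}$ is a supermartingale for $p=1+Q'/\eta$ and small $Q'$. So $\bP(r^*>x)\le(C|r(0)|/x)^{2p}$, and integration gives $\bE(r^*)^p\le2(C|r(0)|)^p$. The last claim follows from \eqref{eq:exitmoment}.
\end{proof}

\begin{corollary}[Order of the error floor]\label{cor:floor}
Under the assumptions of Theorem~\ref{thm:equiv}, there are constants $a,c,C>0$, depending only on the inputs, $\eta$ and $\rho$, such that
\begin{align*}
\bE R(\omega_t)&\le CR(\omega_0)e^{-2at}+C\alpha^2m\,\bP(\tau_\rho<\infty)\qquad(t\ge0),\\
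\liminf_{t\to\infty}\bE R(\omega_t)&\ge c\,\alpha^2m\,\bP(\tau_\rho<\infty)\ge c\,|y|^{Q/\eta}(\alpha\sqrt m)^{2-Q/\eta}.
\end{align*}
\end{corollary}
\begin{proof}
Take $\tau$ from the last proof. On $\{t<\tau\}$ use \eqref{eq:lyap}. On the complement use $R\le2\gamma^2$ and $\bP(\tau<\infty)\le C\bP(\cT)\le C\bP(\tau_\rho<\infty)$. Fatou's lemma gives $\liminf_t\bE R(\omega_t)\ge\gamma^2\bP(\cT)/(200n)$. The lower bound then follows from Theorems~\ref{thm:lower} and~\ref{thm:equiv}.
\end{proof}

\begin{remark}[Comparison with the $L^1$ bound]\label{rem:holder}
At fixed step size, the floor in Theorem~3 of \citet{OC} can neither be removed nor be replaced by a term that decays faster than every power of $\alpha$. Their proof applies H\"older's inequality together with an estimate $\bE R(\omega_t)^p\le e^pR(\omega_0)^p$, asserted for every $p>1$. That estimate fails for the present network. Fatou's lemma and Theorem~\ref{thm:lower} give
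\[
\liminf_{t\to\infty}\bE R(\omega_t)^p\ge(200n)^{-p}|y|^{Q/\eta}\gamma^{2p-Q/\eta},
\]
which is unbounded in $\alpha$ once $p>Q/(2\eta)$. Corollary~\ref{cor:floor} gives the correct cost of an exit, which is $\alpha^2m$ up to constants.
\end{remark}

\begin{corollary}[Width and confidence]\label{cor:width}
Let Assumptions~\ref{ass:data} and~\ref{ass:lazy} hold. If SGLD converges to zero loss with probability at least $1-\varepsilon$, then $\alpha^2m\ge|y|^2\varepsilon^{-2\eta/Q}$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} gives $(|y|/\gamma)^{Q/\eta}\le\varepsilon$.
\end{proof}

The failure is caused by the noise. For $\eta=0$, inequality \eqref{eq:lyap} bounds the length of the path of $U$ by $C|r(0)|\le C\delta$. For small $\delta$, gradient flow from the same initialization therefore stays in $\cN(\rho_0)$ and converges to zero loss.

\section{An Example in Which Training Always Recovers}\label{sec:example}
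Theorem~\ref{thm:equiv} is not a general property of multiplicative noise. With few inputs, the same network can leave the lazy regime and still converge almost surely.

\begin{proposition}[Orthonormal inputs]
Let $x_1,\dots,x_n$ be orthonormal with $n\ge2$, and start from any state with $r(0)\ne0$. Then $\bP(\tau_\rho<\infty)>0$ for every $\rho$, but $r(t)\to0$ almost surely.
\end{proposition}
\begin{proof}
Choose $i$ with $r_i(0)\ne0$, and take the constant control with $\vartheta_i=1$ and one other component equal to $-1$. It increases $|r_i|$ and sends every $u_j\cdot x_i$ to infinity in absolute value. Lemma~\ref{lem:track} gives the first claim.

For the second, fix $i$ and put $\zeta_j=u_j\cdot x_i$, $k=\frac1m\sum_j\sigma'(\zeta_j)^2\le1$ and $\eta'=\eta(n-1)/n^2$. Then
\[
d\zeta_j=r_i\sigma'(\zeta_j)\,dZ_i,\qquad
dr_i=r_ik\,dZ_i+\frac{\eta'r_i^2}{2m}\sum_j\sigma''(\zeta_j)\sigma'(\zeta_j)^2\,dt .
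\]
If $r_i(0)=0$, then $r_i$ stays zero. Otherwise it never vanishes. Since $|r_i|\le2$ and $|\sigma''|\le1$, the drift of $\log|r_i|$ lies between $-Ck$ and $-k/n^2$, and its quadratic variation has rate at most $k$. Hence $r_i\to0$ on $\{\int_0^\infty k\,dt=\infty\}$.

On the complementary event, $r_i$ has a nonzero limit, which by symmetry we take to be positive. The martingale part of each $\zeta_j$ converges and its drift is negative, so $\zeta_j$ has a limit in $[-\infty,\infty)$. A finite limit would contradict $\int k\,dt<\infty$. Thus $F_i\to-1$ and $r_i\to-1-b_i<0$, a contradiction. The complementary event has probability zero.
\end{proof}

\section{Conclusion}
On a large Gaussian training set, width does not repair an exit of SGLD from the lazy regime. A constant fraction of exits leads to permanent saturation. The first-exit analysis thus gives the failure probability up to a constant, and the error floor is $\alpha^2m$ times that probability, again up to constants.

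The results have several limits. The constants come from compactness arguments, and we have no explicit bound on the required sample size. The failure probability may be far too small to observe in a simulation. The statements concern the diffusion and not discrete SGD: our controls give some examples negative weights, which Gaussian noise permits and subsampling does not. The cases $d\le3$, trained output weights and deeper networks remain open.

\appendix
\section{Comparison to Prior Work}\label{app:compare}
\citet{LN} and \citet{OC} estimate the diffusion inside a ball and bound the probability of leaving it. Our lower bound has to follow it outside, where the kernel is no longer controlled. None of our proofs relies on their estimates.

\citet{GH} obtain polynomial lower bounds for spikes of discrete SGD, with an explicit exponent, at step sizes for which a single update can increase the loss. Lemma~\ref{lem:double} plays a similar role here and gives no explicit exponent. The new parts are the trap, its accessibility at a cost independent of the width, and the comparison in Theorem~\ref{thm:equiv}, which does not require knowing the exponent. The support theorem alone gives none of these, because the noise has rank at most $n-1$ in a space of dimension $md$.

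\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & dynamics & bound on exit & lower bound on non-convergence\\
\hline
\citet{LN} & diffusion & upper & no\\
\citet{OC} & diffusion & upper & no\\
\citet{GH} & large-step SGD & upper and lower & no\\
This work & diffusion & upper and lower & yes, matching the exit probability\\
\hline
\end{tabular}
\caption{Scope of the closest results.}
\end{table}

\section{Applicability Proof for Gaussian Inputs}\label{app:data}
\begin{proof}[Proof of Lemma~\ref{lem:data}]
Property (a) holds almost surely. Property (b) holds with probability tending to one because $\nu$ has full support.

For (c), fix $l$ and a unit vector $z$ with $|z-s_l|\le\beta/2$. For a constant $\Lambda\ge2$ chosen below, consider the set
\[
H(z)=\{x:|z\cdot x|\le\Lambda(1+|x|)/n\}
\]
and its $d$ disjoint subsets
\[
E_k(z)=\{x:|x-v_{lk}|<\beta,\ 1/n\le z\cdot x\le2/n\}\qquad(k\ne l).
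\]
Call $z$ \emph{good} if each $E_k(z)$ contains exactly one input and $H(z)$ contains no other input.

Suppose $z$ is good, and let $S_l$ index these $d$ inputs. Consider the linear system
\[
(z+\upsilon)\cdot x_i=\kappa\qquad(i\in S_l)
\]
in the unknowns $\upsilon\perp z$ and $\kappa\in\R$. The map $(\upsilon,\kappa)\mapsto(\upsilon\cdot v_{lk}-\kappa)_{k\ne l}$ is invertible on $s_l^\perp\times\R$. For small $\beta$, the system therefore has a solution with $|\upsilon|+|\kappa|\le\Lambda/n$, where $\Lambda\ge2$ depends only on $d$. This fixes $\Lambda$. As in \eqref{eq:span}, some $i\in S_l$ has $\upsilon\cdot x_i\ge0$, so $\kappa\ge1/n$. For $i\notin S_l$,
\[
|(z+\upsilon)\cdot x_i|>\Lambda(1+|x_i|)/n-\Lambda|x_i|/n\ge\kappa .
\]
For large $n$, the vector $z_l=(z+\upsilon)/|z+\upsilon|$ thus satisfies (c).

To find a good vector, fix $N$ distinct candidates $z$. As $n\to\infty$, the quantity $n\nu(H(z))$ tends to a finite limit that does not depend on $z$. Each $n\nu(E_k(z))$ tends to a limit that is at least some $c(d,\beta)>0$, because the hyperplane $z^\perp$ passes within $\beta/2$ of $v_{lk}$. Distinct candidates are not parallel, so $n\nu(H(z)\cap H(z'))\to0$. By the Poisson limit theorem for multinomial counts, the $N$ events that the candidates are good are asymptotically independent. Their limiting probabilities are at least some $\pi>0$ that does not depend on $N$. The probability that no candidate is good has upper limit at most $(1-\pi)^N$. Let $N\to\infty$, and take a union bound over $l$.
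\end{proof}

\section{Proof of the Steering Lemma}\label{app:steer}
Write $a=-s_0$ and $g_\xi(u)=\sigma'(u\cdot\xi)\xi$. We need the following form of universal approximation.

\begin{lemma}\label{lem:approx}
Let $O\subset\R^d$ be open and nonempty. Every smooth odd function can be approximated in $C^2$ on any compact set by linear combinations of the functions $u\mapsto\sigma(u\cdot\xi)$ with $\xi\in O$.
\end{lemma}
\begin{proof}
Suppose a compactly supported distribution annihilates these functions. Its value on $\sigma(u\cdot\xi)$ is real analytic in $\xi$, so it vanishes for all $\xi$. All odd Taylor coefficients of $\tanh$ are nonzero. Expanding at $\xi=0$ shows that the distribution annihilates each $(u\cdot\xi)^{2k+1}$, and hence every odd polynomial. Odd polynomials are dense among smooth odd functions in the topology of $C^\infty(\R^d)$. The Hahn--Banach theorem gives the claim.
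\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Choose disjoint closed boxes $A_l$ with $\nu(A_l)>0.99/(d+1)$, in an orthonormal coordinate system whose first axis is $a$. We call the image of $A_l$ under the flow \emph{cluster $l$}.

We give the control in feedback form. Each feedback rule is locally Lipschitz, and its values along the resulting deterministic trajectory form a control in the sense of \eqref{eq:ode}. The constant $L_0\ge10d$ is fixed in Step~3. It depends only on $d$, as do the finitely many sets, points and coefficients chosen in Steps~1 and~2. The constant $\beta$ is chosen after all of them.

\medskip\noindent\textbf{Step 1: moving into a half-space.}
The flow of $g_a$ changes only the coordinate $\zeta=u\cdot a$, according to $\dot\zeta=\sigma'(\zeta)$. After some time $T_1$ it maps the $A_l$ to disjoint boxes in $\{u\cdot a>4\}$. Enlarge these slightly to disjoint closed boxes $C_l^0\subset\{u\cdot a>3\}$.

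On $[0,T_1]$ use $\vartheta_1=1/r_1$ and $\vartheta_2=-1/r_1$, with all other components zero. The velocity field is $g_1-(r_2/r_1)g_2$. As long as $|r_2|\le2r_1$, the clusters stay in a fixed ball, and on this ball the field is within $O(\beta)$ of $g_a$. The clusters carry most of the mass, so $K_{11}(\mu_t)\ge c(d)$. The entries $K_{12}$ and $K_{22}$ are $O(\beta)$. Hence
\[
\dot r_1\ge c(d)-O(\beta),\qquad|\dot r_2|=O(\beta).
\]
For small $\beta$, the residual $r_1$ increases and the inequality $r_1\ge|r_2|$ persists. The control is therefore bounded, and at time $T_1$ cluster $l$ lies in $C^0_l$.

\medskip\noindent\textbf{Step 2: transport and compression.}
Call a family $(C_0,\dots,C_d)$ of compact convex sets with nonempty interior \emph{admissible} if the $2(d+1)$ sets $\pm C_l$ are pairwise disjoint and $C_l\subset\{u\cdot a>3\}$ for $l\ge1$. The family $(C^0_l)_l$ is admissible. So is the family of closed balls of radius $1/4$ around the points $L_0s_l$, since $s_l\cdot a=1/d$ for $l\ge1$.

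Consider the tuples $(p_0,\dots,p_d)$ for which the points $\pm p_l$ are distinct and $p_l\cdot a>3$ for $l\ge1$. They form an open convex set with finitely many subspaces of codimension $d\ge2$ removed, which is path connected. Small balls around points of a path give a finite chain of admissible families from $(C_l^0)_l$ to the family of balls around the $L_0s_l$. In this chain, corresponding sets of consecutive families have overlapping interiors.

Suppose the clusters lie in one family $(C_l)_l$ of the chain. Let $(C'_l)_l$ be the next family, or the same family if it is the last. Choose balls $B(p_l,\epsilon)\subset C_l\cap C_l'$. By admissibility, there is a smooth odd function that equals $-\frac12|u-p_l|^2$ near each $C_l$. Let $O\subset B(0,2)$ be an open neighborhood of $a$ such that $u\cdot\xi>3$ for all $\xi\in O$ and $u\in C_1\cup\dots\cup C_d$. Lemma~\ref{lem:approx} gives a finite sum $G=\sum_\xi\lambda_\xi g_\xi$, over points $\xi\in O$, with
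\[
|G(u)-(p_l-u)|\le\epsilon/4,\qquad\|DG(u)+I\|_{\rm op}\le1/4\qquad(u\in C_l).
\]
For each of these points choose an input $x_i$ within distance $\beta$, and set $\vartheta_i=\lambda_\xi/r_i$. For small $\beta$, the chosen inputs are distinct from each other and from $x_2$. Let $\vartheta_2$ be minus the sum of these components.

As long as the chosen residuals exceed $1/4$, the control is bounded independently of $\beta$. Since $|x_2|\le\beta$, the resulting field $H_t$ differs from $G$ by $O(\beta)$ in $C^1$ on the sets $C_l$. For small $\beta$ we obtain
\[
|H_t(u)-(p_l-u)|\le\epsilon/2,\qquad\|DH_t(u)+I\|_{\rm op}\le1/2\qquad(u\in C_l).
\]
The first inequality shows that $u+H_t(u)$ is an interior point of $C_l$. The field thus points into $C_l$, and the clusters stay in these sets. For small $\beta$, each chosen input has $u\cdot x_i\ge2$ on $C_1\cup\dots\cup C_d$. By \eqref{eq:vote2} its residual stays above $1/2$, so the feedback can be run for any length of time.

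The first inequality also gives $\frac d{dt}|u-p_l|\le-|u-p_l|+\epsilon/2$. After a finite time, cluster $l$ therefore lies in $C'_l$. The second inequality shows that its diameter decreases at least like $e^{-t/2}$. We pass through the chain and then run the feedback of the last family for as long as we wish. In this way each cluster is brought within distance $1/4$ of $L_0s_l$, with an arbitrarily small diameter. This last requirement places no further condition on $\beta$.

\medskip\noindent\textbf{Step 3: moving outwards.}
Mark a point $q_l(0)$ of each cluster. If $\beta L_0\le1/4$, then $|q_l(0)-L_0z_l|\le1/2$. We make the marked points follow
\[
q_l(t)=q_l(0)+tz_l,\qquad0\le t\le L-L_0 .
\]
For $k\ne l$ choose an input $x_i$, $i=i(l,k)$, within distance $\beta$ of $\xi_{lk}$. As long as $r_i\le-1/10$, the field
\[
H_{lk}=\frac{r_ig_i-r_1g_1}{r_i\,\sigma'(q_l\cdot x_i)}
\]
is generated by a vector $\vartheta$ with zero sum. Put $L'=L_0+t$. We use \eqref{eq:signs} and the bound $|z_{l'}\cdot x_1|\ge3/(4d)$, valid for every $l'$. They give
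\[
|q_l\cdot x_i|\le\frac{L'}{2d}+1,\qquad
|q_{l'}\cdot x_i|\ge\frac{3L'}{4d}-1\quad(l'\ne l),\qquad
|q_{l'}\cdot x_1|\ge\frac{3L'}{4d}-1\quad(\text{all }l').
\]
Since $|r_1/r_i|\le20$, it follows that
\[
H_{lk}(q_{l'})=\one_{\{l'=l\}}\,\xi_{lk}+O(\beta)+O\big(e^{-L_0/(2d)}\big),
\]
with absolute implied constants. For each $l$, the $\xi_{lk}$ form a basis of $\R^d$. Choose $L_0$ large and $\beta$ small in terms of $d$. Then the square system
\[
\sum_{l}\sum_{k\ne l}\lambda_{lk}H_{lk}(q_{l'})=z_{l'}\qquad(l'=0,\dots,d)
\]
has a unique solution $(\lambda_{lk})$, bounded in terms of $d$. We use the field $\sum\lambda_{lk}H_{lk}$. It moves the marked points as prescribed.

This control is bounded in terms of $d$ and $L$ alone. The flow on $[0,L-L_0]$ therefore has a Lipschitz constant $\Lambda(d,L)$ that does not depend on the duration of Step~2. Run Step~2 until all diameters are at most $1/\Lambda(d,L)$. Then cluster $l$ stays within distance $3/2$ of $L'z_l$. As $L_0\ge10d$, relations \eqref{eq:signs} and \eqref{eq:vote} give $r_{i(l,k)}<-0.12$. So the condition $r_i\le-1/10$ never fails, and the feedback is defined up to time $L-L_0$. At that time cluster $l$ lies in $B(Lz_l,2)$.
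\end{proof}

\end{document}
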